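# On the limits of fractional-part conditions for integer max-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butkovič and MacCaig reduced integer solvability of a two-sided max-linear system to one maximum cycle mean, provided that each equation has exactly one pair of coefficients, one from each side, with equal fractional parts (Property OneFP). We determine how far this hypothesis can be relaxed for systems with finite entries and separated variables. We consider all conditions on the order of the fractional parts within equations that survive the deletion of equations and variables.

If deleting boundedly many equations and variables always leaves at most one pair per equation, then integer solvability for rational data is in NC. Under every other such condition it is P-complete, even for entries in $[-5,5]$. It then also obeys an unconditional lower bound for parallel arithmetic algorithms that round only the input. A second threshold decides whether polynomially many OneFP systems describe all integer solutions, or exponentially many can be needed.

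## 1. Introduction

This paper asks which assumptions on the fractional parts of the coefficients make the integer solutions of a max-linear system easy to find and to describe.

We write $a\oplus b=\max(a,b)$, and $Ax$ denotes the max-algebraic product, so that $(Ax)_i=\max_j(a_{ij}+x_j)$. Operations on scalars are written conventionally. Our main object is the *system with separated variables*

$$Ax=By,\qquad x\in\mathbb Z^n,\ y\in\mathbb Z^k, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times k}$. All entries are finite throughout.

The $i$th equation can hold only if some $a_{ij}$ and $b_{il}$ have equal fractional parts. *Property OneFP* says that every equation has exactly one such pair. Under this property, Butkovič and MacCaig [5, Theorem 4.6] describe the solutions by difference inequalities and decide solvability by a maximum cycle mean. For other matrices they propose a reduction to as many as $(nk)^m$ OneFP systems [5, Section 4.5]. They later gave a strongly polynomial method for the associated optimisation problems [6]. Other conditions on fractional parts are used in [4] for the related integer image problem.

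Two-sided systems with integer data are equivalent to mean payoff games [1]. Recent preprints solve these games in strongly polynomial time (see Comin [7], who refines a method due to OpenAI), so a reduction from them is no longer evidence of difficulty. However, Property OneFP gives more than polynomial time. It gives an explicit description of all solutions, and a solvability test consisting of logarithmically many matrix squarings. We find the exact limits of both advantages.

The *pattern* of (1.1) records how the fractional parts are ordered within each equation. A class of patterns is *hereditary* if it is closed under permuting and deleting equations and variables. For example, having at most one pair per equation is hereditary. In Section 2 we attach to each pattern two packing numbers $\nu\le\mu$, both zero under Property OneFP. We prove that every hereditary class falls into one of three cases.

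| Class | OneFP systems needed to describe all solutions | Integer solvability for rational data |
|---|---|---|
| $\mu$ bounded | polynomially many | in NC |
| $\mu$ unbounded, $\nu$ bounded | exponentially many in the worst case | in NC |
| $\nu$ unbounded | exponentially many in the worst case | P-complete already for entries in $[-5,5]$ |

The number $\nu$ is bounded exactly when deleting boundedly many equations and variables leaves at most one pair per equation. Thus, unless $\mathsf{NC}=\mathsf P$, allowing boundedly many exceptions is the only hereditary way to relax Property OneFP and keep a fast parallel algorithm.

Section 3 establishes the middle column of the table, and Section 4 proves the lower bounds in terms of $\nu$. That unrestricted systems can simulate monotone circuits is standard. Here the fractional parts are prescribed, may coincide in many unwanted ways, and only the integer parts can be chosen. Section 5 gives the algorithm, which builds on the path-doubling method of Almagor et al. [2] and on Megiddo's parametric search [10]. Together these two sections show, in an arithmetic model and with no complexity assumption, that the logarithm of the number of processors needed for polylogarithmic time is $\nu$, up to polylogarithmic factors and terms. Section 6 states the classification and extends the algorithm to integer max-linear programs.

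The middle case arises in the multiprocessor model of [5]. Suppose that two plants have production matrices $A$ and $B$ with Property OneFP, and that their $i$th products must be completed together, no earlier than time $c_i$. The system is $Ax\oplus c=By\oplus c$. Every equation now has a second pair, so Property OneFP is lost and $\mu$ can equal $m$. Nevertheless $\nu\le2$.

## 2. Preliminaries

Let $\operatorname{fr}(a)=a-\lfloor a\rfloor$. Logarithms have base 2. For (1.1) put $G=(g_{il})=(A|B)$, $z=(x,y)$ and $s=m+n+k$. The columns of $A$ and those of $B$ form the two *sides* of $G$.

A column $l$ is *active* in row $i$ at $z$ if $g_{il}+z_l=(Gz)_i$. A set of columns is active if all its members are. A *pair* of row $i$ is a set of two columns $j,l$ on opposite sides with $\operatorname{fr}(g_{ij})=\operatorname{fr}(g_{il})$. As in [5], an integer vector solves (1.1) if and only if every row has an active pair.

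Put $\gamma_i(l,j)=\lfloor g_{ij}-g_{il}\rfloor$. For integer $z$,

$$g_{il}+z_l\le g_{ij}+z_j\iff z_l-z_j\le\gamma_i(l,j). \tag{2.1}$$

Formally, the *pattern* of $G$ consists of the two sides and, for each row $i$, the weak order of the columns by $\operatorname{fr}(g_{il})$. The number $\gamma_i(l,j)$ equals $\lfloor g_{ij}\rfloor-\lfloor g_{il}\rfloor$, reduced by 1 if $\operatorname{fr}(g_{ij})<\operatorname{fr}(g_{il})$. Hence the pattern and the integer parts determine the integer solutions. A *subpattern* is obtained by deleting rows and columns.

We use two kinds of configuration.

(a) A *fork* is a row together with two distinct pairs of that row.

(b) A *link* is a row having at least two pairs, together with two columns that have equal fractional parts in this row and each belong to a pair of it.

Forks [links] are *disjoint* if they have different rows and no common column. Let $\nu$ [$\mu$] be the largest number of pairwise disjoint forks [links]. Neither number increases on passing to a subpattern. Either pair of a fork gives a link, so $\nu\le\mu$.

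**Lemma 2.1.** *There are a set $R$ of at most $\nu$ rows and a set $S$ of at most $4\nu$ columns such that every row outside $R$ has at most one pair disjoint from $S$. Any sets $R,S$ with the latter property satisfy $|R|+|S|\ge\nu$.*

**Proof.** Take the rows and columns of a maximal family of disjoint forks. Conversely, every fork uses an element of $R$ or of $S$. $\square$

A *test* on an integer vector $\xi$ asks whether $\xi_a-\xi_b\le\gamma$, where $\gamma\in\mathbb Z$.

**Lemma 2.2.** *For any $N$ tests on $\mathbb Z^q$ there is a list of at most $(2N+1)^q$ integer points at which every possible combination of outcomes occurs. Each coordinate of these points is a signed sum of at most $q$ of the numbers $\gamma,\gamma+1$ from the tests.*

**Proof.** A possible combination defines a nonempty polyhedron by inequalities $\xi_a-\xi_b\le\gamma$ and $\xi_a-\xi_b\ge\gamma+1$. A minimal face is an affine space given by at most $q$ independent equations among the $2N$ equations $\xi_a-\xi_b=\gamma$ and $\xi_a-\xi_b=\gamma+1$. These form a forest on the coordinates. Setting the first coordinate of each tree to zero determines an integer point of the face. List this point for every such forest. $\square$

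We use two models of computation. Statements about NC (polylogarithmic time on polynomially many processors) and P concern rational entries written in binary. A restriction on the pattern is a promise on the input, and reductions use logarithmic space.

An *arithmetic algorithm* is designed for one pattern and receives the integer parts of the entries. It has $t$ *rounds* and *width* $P$ if it works as follows. In each round it performs at most $P$ operations $+,-,\times$ on inputs, constants and results of earlier rounds, and learns the signs of the results. The operations and the final answer may depend in any way on the signs already seen. This is a nonuniform version of Mulmuley's parallel model without bit operations [11]. By matrix squaring, the OneFP criterion of [5] takes $\mathcal O(\log s)$ rounds of polynomial width.

## 3. Reduction to systems with Property OneFP

### 3.1. When polynomially many systems suffice

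We begin with a variant of the perturbation in [5, Section 4.5], applied to both matrices.

**Proposition 3.1.** *Choose a pair $e_i$ in every row $i$. The integer vectors at which every $e_i$ is active are the integer solutions of a OneFP system.*

**Proof.** By (2.1), $e_i$ is active exactly when

$$z_l-z_j\le\gamma_i(l,j)\quad\text{for all } l \text{ and both } j\in e_i. \tag{3.1}$$

Decrease the entries of row $i$ outside $e_i$ by small generic amounts. The floor function is right-continuous, so (3.1) does not change, while $e_i$ becomes the only pair of the row. $\square$

**Theorem 3.2.** *The integer solution set of (1.1) is the union of the integer solution sets of at most $(nk)^\mu(8\mu^2m+1)^{2\mu}$ OneFP systems.*

**Proof.** Let $R$ and $S$ be the rows and columns of $\mu$ disjoint links. For a solution $z$, record an active pair in each row of $R$, and the outcomes of the tests (2.1) for all rows $i$ and all $j,l\in S$. There are at most $4\mu^2m$ such tests, on $2\mu$ coordinates. By Lemma 2.2, the number of records is within the stated bound. By Proposition 3.1, it remains to show that the record determines an active pair in every row.

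This is clear for rows in $R$ and rows with one pair. Consider any other row. Its active columns have equal fractional parts and include both sides, so each belongs to a pair. Two active columns outside $S$ would give a further disjoint link. Hence some column of $S$ is active, and the tests identify all active columns in $S$.

If these include both sides, they contain an active pair. Otherwise let $h$ be the first of them. It forms an active pair with some $l\notin S$. No other column outside $S$ is paired with $h$, since that would again give a further link. So $l$ is determined. $\square$

### 3.2. When exponentially many are needed

**Theorem 3.3.** *A pattern with $\mu\ge5p$, where $p\ge1$, has a subpattern with $p$ rows and at most $4p$ columns with the following property. For suitable integer parts, the integer solution set is not a union of fewer than $2^p$ integer solution sets of OneFP systems.*

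**Proof.** By (3.1), the integer solutions of a OneFP system are the integer points of a convex polyhedron. It therefore suffices to find $2^p$ solutions such that the midpoint of any two is an integer vector but not a solution.

Take $5p$ disjoint links. Each extends to a fork in one of three ways.

(i) Its columns $j,j'$ lie on one side. Then the row has pairs $\{j,l\}$ and $\{j',l\}$.

(ii) Its columns form a pair $\{j,l\}$, and the row has another pair $\{j',l\}$.

(iii) Its columns form a pair $\{j,l\}$, and the row has a disjoint pair $\{j',l'\}$.

Call the added columns *auxiliary*. Join two links if an auxiliary column of one belongs to the other. Each link has at most two auxiliary columns, so every subgraph has a vertex of degree at most 4. The graph is thus 5-colourable and has an independent set of size $p$. Keep only the rows and columns of the corresponding forks.

In each row, put the entries of its fork in $[0,1)$ and all other entries in $[-6,-5)$. Set the auxiliary variables to 0. Give the two variables of each link, independently, one of two states.

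| Type | Variables | First state | Second state | Midpoint |
|---|---|---|---|---|
| (i) | $(z_j,z_{j'})$ | $(0,-2)$ | $(-2,0)$ | $(-1,-1)$ |
| (ii) | $(z_j,z_l)$ | $(2,2)$ | $(-2,0)$ | $(0,1)$ |
| (iii) | $(z_j,z_l)$ | $(4,4)$ | $(-2,-4)$ | $(1,0)$ |

At these vectors and their midpoints, each row maximum is nonnegative, while terms outside the fork are below $-1$. So only the fork matters. In either state, the two sides have the same maximum. At the midpoint, the side containing $j$ is strictly smaller in types (i) and (ii), and strictly larger in type (iii). $\square$

## 4. Lower bounds for systems with many forks

### 4.1. Simulation with prescribed fractional parts

A *min-max program* of length $p$ defines integers $v_0=0$ and

$$v_i=\max\Big(\min_{j\in I_i}(v_j+w_{ij}),\ \min_{j\in I'_i}(v_j+w'_{ij})\Big),\qquad i=1,\dots,p.$$

Here $I_i,I'_i$ are nonempty subsets of $\{0,\dots,i-1\}$ and the weights $w_{ij},w'_{ij}$ are integers. Let $D$ be a positive integer bounding the absolute values of all weights and all $v_i$.

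Suppose that a pattern has $2p+2$ disjoint forks. Each has two columns on at least one side. After exchanging the names of the sides if necessary, $p+1$ of them have two columns of $A$. Couple these with the other $p+1$ forks, keeping just one pair from each of the latter. Delete all other rows and columns.

The resulting *block pattern* has blocks $i=0,\dots,p$, each with two rows. We rename the variables so that the first row of block $i$ has pairs $\{x_i,y_i\}$ and $\{x'_i,y'_i\}$, and the second has the pair $\{\bar x_i,\bar y_i\}$. All these variables are distinct, except that $y_i$ may be $y'_i$. The rows may have any number of further pairs.

**Proposition 4.1.** *Given a min-max program of length $p$ and any fractional parts having a block pattern with $p+1$ blocks, one can choose integer parts so that (1.1) is solvable if and only if $v_p\ge0$. All entries have absolute value at most $4D+1$.*

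**Proof.** Put $I_0=I'_0=\{p\}$ and $w_{0p}=w'_{0p}=0$. The first row of block $i$ and the second row of block $j$ will be

$$\max(\alpha_i+x_i,\ \alpha'_i+x'_i,\ \dots)=\max(\alpha_i+y_i,\ \alpha'_i+y'_i,\ \beta_i+\bar y_i,\ \dots), \tag{4.1}$$

$$\max\Big(\delta_j+\bar x_j,\ \max_{i:\,j\in I_i}(\eta_{ij}+x_i),\ \max_{i:\,j\in I'_i}(\eta'_{ij}+x'_i),\ \dots\Big)=\max(\delta_j+\bar y_j,\ \dots). \tag{4.2}$$

The dots stand for the remaining variables, whose coefficients we place in $[-4D-1,-4D)$. We require

$$\beta_i,\delta_j\in[0,1),\qquad \alpha_i,\alpha'_i\in[\beta_i,\beta_i+1),\qquad \lfloor\delta_j-\eta_{ij}\rfloor=w_{ij},\qquad\lfloor\delta_j-\eta'_{ij}\rfloor=w'_{ij}.$$

Each requirement can be met by choosing an integer part. Coefficients with the same name belong to a pair, so they are indeed equal. If $y_i$ and $y'_i$ are the same variable, then $\alpha_i=\alpha'_i$.

Assume that $v_p\ge0$. Set

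$$\bar x_i=\bar y_i=v_i,\qquad x_i=\min_{j\in I_i}(v_j+w_{ij}),\qquad x'_i=\min_{j\in I'_i}(v_j+w'_{ij}).$$

Set $y_i=x_i$ and $y'_i=x'_i$ if these are different variables, and $y_i=\max(x_i,x'_i)$ otherwise. All components lie in $[-2D,2D]$, so the dotted terms are below $-2D$ and may be ignored. We have $\bar y_i\le\max(x_i,x'_i)$, which for $i=0$ is our assumption. Hence (4.1) holds. Both sides of (4.2) equal $\delta_j+v_j$.

Conversely, take an integer solution, and write its largest component as $\theta+4D$. All dotted terms are below $\theta$. The named coefficients of (4.1) are nonnegative and differ by less than 1. By integrality,

$$y_i,\ y'_i,\ \bar y_i\le\max(x_i,x'_i,\theta). \tag{4.3}$$

Put $\omega_j=\max(\bar y_j,\theta)$. The right side of (4.2) is at most $\delta_j+\omega_j$, so

$$\bar x_j\le\omega_j,\qquad x_i\le\omega_j+w_{ij}\ \ (j\in I_i),\qquad x'_i\le\omega_j+w'_{ij}\ \ (j\in I'_i). \tag{4.4}$$

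Let $\kappa=\max(\bar y_0,\theta+D)$. Then $\omega_0\le\kappa$, and $\theta\le\kappa+v_i$ for all $i$. By induction, (4.3) and (4.4) give $x_i,x'_i,\omega_i\le\kappa+v_i$ for $i=1,\dots,p$. It follows that $x_0,x'_0\le\kappa+v_p$.

Consequently every component is at most $\kappa+D$. Thus $\kappa\ge\theta+3D$, which forces $\kappa=\bar y_0$. Now (4.3) with $i=0$ gives $\kappa\le\kappa+v_p$. $\square$

### 4.2. P-completeness

A hereditary class need not come with a method for generating its members. We obtain one from Ramsey's theorem, a familiar device in hardness proofs for hereditary properties [9].

**Theorem 4.2.** *Let $\mathcal C$ be a hereditary class on which $\nu$ is unbounded. Deciding the solvability of (1.1), for systems with pattern in $\mathcal C$ and rational entries in $[-5,5]$, is P-complete.*

**Proof.** For bounded entries, the Alternating Method started at zero decides solvability in $\mathcal O(mn(n+k))$ operations [5, Theorem 3.1]. So the problem is in P.

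For hardness, we reduce from the evaluation of monotone Boolean circuits, which is P-complete [8]. Represent true by 0 and false by $-1$. An input is $v_0$ or $v_0-1$, an OR gate is a maximum, and an AND gate is a minimum. The circuit becomes a min-max program with $D=1$, and its output is true exactly when $v_p\ge0$.

It remains to generate fractional parts to which Proposition 4.1 applies. The class contains block patterns with arbitrarily many blocks. Colour each triple of blocks $i<j<l$ by the subpattern it induces, with sides and roles labelled. There are finitely many colours. By Ramsey's theorem and heredity, there is one colour such that $\mathcal C$ contains, for every length at least 3, a block pattern all of whose triples have that colour.

A comparison of two entries in a row involves at most three blocks. Its outcome is therefore determined by this fixed colour, the roles, and the order of the block indices. Give each entry the fractional part $r/(n+k)$, where $r$ counts the columns strictly below it in its row's order. This realises the pattern. Both $r$ and the integer parts are computable in logarithmic space. $\square$

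### 4.3. An unconditional bound

We count intervals of constant sign, as in the lower bound methods of [3,11].

**Theorem 4.3.** *Every pattern has a subpattern for which any arithmetic algorithm deciding solvability in $t$ rounds of width $P\ge1$ satisfies*

$$t(t+2+\log P)\ge\nu/4-3,$$

*where $\nu$ refers to the original pattern.*

**Proof.** Let $q=\lfloor\nu/4\rfloor-2$. We may assume that $q\ge1$. For an integer $0\le\ell\le2^q$, define $\sigma_0=\ell$, $\tau_0=-\ell$ and

$$\sigma_{r+1}=\max(\sigma_r,\tau_r)-2^{q-r-1},\qquad\tau_{r+1}=\min(\sigma_r,\tau_r)+2^{q-r-1}\qquad(0\le r<q).$$

By induction, $\tau_r=-\sigma_r$ and $|\sigma_r|\le2^{q-r}$. Also $\sigma_q\equiv\ell+1\pmod2$. Hence $\min(\sigma_q,\tau_q)\ge0$ exactly when $\ell$ is odd.

This is a min-max program of length $p=2q+3$ with $D=2^q$, and $2p+2\le\nu$. Proposition 4.1 gives systems on one subpattern that are solvable exactly for odd $\ell$. With the fractional parts fixed, their integer parts are affine functions of $\ell$.

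Run the algorithm on these functions, allowing $\ell$ to be real. After $r$ rounds, the line is partitioned into intervals, possibly single points. On each interval all signs seen are constant, and all results are polynomials of degree at most $2^r$. Round $r$ splits an interval into at most $2^{r+1}P+1\le2^{t+2}P$ parts. The answers alternate, so the integers $0,\dots,2^q$ lie in different final intervals. Therefore $2^q\le(2^{t+2}P)^t$. $\square$

## 5. A parallel algorithm for systems with few forks

It is convenient to solve a slightly more general problem. Let $G$ be a finite matrix with $m$ rows and column set $V$, and put $s=m+|V|$. Each row $i$ has a family $E_i$ of sets of one or two columns, which take the place of its pairs. A *solution* is an integer vector at which every row has an active member of $E_i$. Forks and $\nu$ are defined as before, and Lemma 2.1 still holds.

Given $u\in\mathbb Z^V$, we seek the greatest solution $z^*\le u$. We may assume that no $E_i$ is empty. Put

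$$K=1+\max_{i,l}|\lfloor g_{il}\rfloor|,\qquad L=\min_lu_l-2K-1,\qquad F_l(z)=\min_i\max_{e\in E_i}\min_{j\in e}\big(z_j+\gamma_i(l,j)\big).$$

**Lemma 5.1.** *An integer vector $z$ is a solution if and only if $z\le F(z)$. If a solution exists, then $z^*$ exists and all its components exceed $L$.*

**Proof.** By (2.1), $z_l\le F_l(z)$ says that every row has a member whose terms are all at least the term of column $l$. This holds at a solution. For the converse, apply it to an active column of each row.

The map $F$ is isotone and commutes with *shifts*, that is, with adding one integer to all components. So the solutions are closed under shifts and $\oplus$, and $z^*$ exists. Some $j$ has $z^*_j=u_j$, since otherwise we could shift upwards. Every row maximum is thus at least $\min_lu_l-K$. Raising all components below $L+1$ to $L+1$ changes no row maximum, and gives a solution bounded by $u$. Hence there are no such components. $\square$

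### 5.1. Isolating the exceptional variables

Take $R,S$ from Lemma 2.1, adding a column to $S$ if it is empty. In each row of $R$, replace $E_i$ by a single one of its members, in all possible ways. The original solution set is the union of those of the resulting problems, of which there are at most $s^{2\nu}$.

Consider one of these problems. Each row has at most one member disjoint from $S$, which we call $e_i$ if it exists. Write $S=\{1,\dots,q\}$, where $q\le4\nu+1$, and $T=V\setminus S$.

For $\xi=(\xi_0,\dots,\xi_q)\in\mathbb Z^{q+1}$, let $\sigma_{il}=\max_{h\in S}(\xi_h+\gamma_i(l,h))$. For every $l\in T$ and every row $i$, impose

$$\begin{aligned}
z_l&\le\xi_0+u_l,\\
z_l&\le\max\big(\sigma_{il},\,z_j+\gamma_i(l,j)\big)&&\text{for } j\in e_i,\text{ if } e_i\text{ exists},\\
z_l&\le\sigma_{il}&&\text{if } e_i\text{ does not exist}.
\end{aligned}\tag{5.1}$$

The integer solutions of (5.1) are bounded above, are closed under $\oplus$, and include all sufficiently small vectors. So there is a greatest one. Extend it to a vector $z(\xi)\in\mathbb Z^V$ by setting $z_h(\xi)=\xi_h$ for $h\in S$. The map $z(\cdot)$ is isotone and commutes with shifts.

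For $h\in S$ define

$$X_h=\big\{\xi:\ \xi_h\le\xi_0+u_h,\ \ \xi_h\le\max\big(F_h(z(\xi)),\,\xi_0+L\big)\big\}.$$

These sets have the following properties.

(X1) $X_h$ is closed under shifts.

(X2) $X_h$ is closed under increasing coordinates other than $\xi_h$.

(X3) $X_h$ contains all $\xi$ with $\xi_h-\xi_0\le L$, and none with $\xi_h-\xi_0>u_h$.

By (X2), each $X_h$ is closed under $\oplus$. By (X3), the set $X=\bigcap_hX_h$ therefore has a greatest element with $\xi_0=0$. We denote it by $\hat\xi$.

**Proposition 5.2.** *If a solution exists, then $z^*=z(\hat\xi)$.*

**Proof.** Let $\xi^*=(0,z^*_1,\dots,z^*_q)$. An active member of $E_i$ either meets $S$ or is $e_i$, so $z^*$ satisfies (5.1) for $\xi^*$. Hence $z(\xi^*)\ge z^*$, and $\xi^*\in X$ by Lemma 5.1. For $\hat z=z(\hat\xi)$ we obtain $z^*\le\hat z\le u$.

It remains to show that $\hat z$ is a solution. For $h\in S$ we have $\hat z_h>L$, and so $\hat z_h\le F_h(\hat z)$. Thus any row with an active column in $S$ has an active member. In any other row $i$, an active column $l\in T$ satisfies $\hat z_l>\sigma_{il}$. Then (5.1) shows that $e_i$ exists and is active. $\square$

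### 5.2. Finding the remaining variables

A *test procedure* has access to $\xi$ only through tests. It works in *stages*, asking polynomially many tests at once in each. Its other computations take polylogarithmic time on polynomially many processors. It *evaluates* a number by expressing it as $\xi_a+\gamma$, with $a$ and $\gamma$ known. The maximum or minimum of polynomially many evaluated numbers takes one stage.

The doubling step below adapts the NC algorithm for one-counter coverability in [2].

**Lemma 5.3.** *A test procedure with $\mathcal O(\log s)$ stages evaluates $z(\xi)$ and decides membership in each $X_h$. Between stages it needs $\mathcal O(\log s)$ rounds of additions, subtractions and comparisons. The width and the number of tests are $s^{\mathcal O(1)}$, independently of $q$.*

**Proof.** Assume that $T\ne\emptyset$, since otherwise $z(\xi)$ is already known. Write each constraint of (5.1) as $z_l\le\max(\sigma_\alpha,w_\alpha+z_j)$, and regard it as an arc $\alpha$ from $l$ to $j$ of weight $w_\alpha$. A plain upper bound becomes a loop of weight $-1$. The weights do not depend on $\xi$. One stage evaluates all the labels $\sigma_\alpha$.

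For a walk $\varphi=\alpha_1\cdots\alpha_p$, let $w(\varphi)$ be its weight, and define its *peak* by

$$\pi(\varphi)=\max_r\big(w(\alpha_1\cdots\alpha_{r-1})+\sigma_{\alpha_r}\big).$$

An empty walk has peak $-\infty$. Then $\pi(\varphi\psi)=\max(\pi(\varphi),w(\varphi)+\pi(\psi))$. A walk *dominates* another with the same ends if neither its weight nor its peak is larger. Concatenation preserves domination.

A *lasso* from $l$ consists of a walk $\varphi$ from $l$ to some $j$ and a closed walk $\psi$ at $j$ of negative weight. Its *value* is $\pi(\varphi\psi)$. Every solution of (5.1) satisfies $z_j\le\pi(\psi)$ and $z_l\le\max(\pi(\varphi),w(\varphi)+z_j)$. So $z_l$ is at most the value of any lasso from $l$.

Call a lasso *short* if both walks have at most $|T|$ arcs, and let $\zeta_l$ be the least value of a short lasso from $l$. The loops ensure that one exists. We claim that $\zeta$ satisfies (5.1), and hence agrees with $z(\xi)$ on $T$.

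Let $\alpha$ be an arc from $l$ to $j$, and let $(\varphi,\psi)$ attain $\zeta_j$. We need $\zeta_l\le\pi(\alpha\varphi\psi)$. This is immediate if $(\alpha\varphi,\psi)$ is short. Otherwise $\alpha\varphi=\varphi_1\chi\varphi_2$ for an elementary cycle $\chi$. Take $(\varphi_1,\chi)$ if $w(\chi)<0$, and $(\varphi_1\varphi_2,\psi)$ if not. Either is a short lasso of value at most $\pi(\alpha\varphi\psi)$. The claim follows.

We now construct families $\mathcal W_r$ such that every walk of at most $2^r$ arcs is dominated by a member. Let $\mathcal W_0$ consist of the arcs and the empty walks. Given $\mathcal W_r$, form all nonempty concatenations of two members. One stage locates an arc attaining the peak of each, and splits the concatenation there as $\varphi'\alpha\varphi''$.

Group the concatenations by their ends and by $\alpha$. In each group, choose a lightest prefix $\varphi'$ and, independently, a lightest suffix $\varphi''$. Put $\varphi'\alpha\varphi''$ into $\mathcal W_{r+1}$, and keep the empty walks. The conditions for the peak to lie at $\alpha$ are

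$$\pi(\varphi')\le w(\varphi')+\sigma_\alpha,\qquad w_\alpha+\pi(\varphi'')\le\sigma_\alpha.$$

One concerns only the prefix and the other only the suffix, so both hold for the new walk. Its peak is therefore $w(\varphi')+\sigma_\alpha$, and it dominates its whole group.

The number of groups is polynomial in $s$, and members of $\mathcal W_r$ have at most $4^r$ arcs. For $r=\lceil\log|T|\rceil$, the number $\zeta_l$ is the least value of a lasso from $l$ with both walks in $\mathcal W_r$. A constant number of further stages evaluates $\zeta$ and $F_h(z(\xi))$, and decides membership in $X_h$. The arithmetic between stages consists of sums along walks of polynomial length and comparisons of weights. $\square$

### 5.3. Finding the exceptional variables

Bisection would require a number of steps proportional to the bit length of the entries. We use parametric search [10] instead.

**Lemma 5.4.** *Fix $q$. Suppose that $X_1,\dots,X_q\subseteq\mathbb Z^{q+1}$ satisfy (X1)–(X3) and are decided by test procedures with polylogarithmically many stages. Then $\hat\xi$ can be computed in NC.*

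**Proof.** We use induction on $q$, the case $q=0$ being trivial. Write $\xi=(\eta,\xi_q)$. By (X1) and (X2), $X_q$ is closed under decreasing $\xi_q$. By (X3), there is an integer $\theta(\eta)$ such that

$$(\eta,\xi_q)\in X_q\iff\xi_q\le\theta(\eta).$$

The function $\theta$ is isotone and commutes with shifts. Hence, for $1\le h<q$, the sets $X'_h=\{\eta:(\eta,\theta(\eta))\in X_h\}$ satisfy (X1)–(X3). Raising the last coordinate of a point of $X$ to $\theta(\eta)$ keeps it in $X$. Therefore $\hat\xi=(\hat\eta,\theta(\hat\eta))$, where $\hat\eta$ is the greatest element of $\bigcap_hX'_h$ with $\eta_0=0$.

To decide $X'_h$, run the procedure for $X_h$ at $(\eta,\theta(\eta))$. A test involving the last coordinate is, up to negation, a question $\eta_a+\gamma\le\theta(\eta)$. This asks whether $(\eta,\eta_a+\gamma)\in X_q$. The procedure for $X_q$ answers it using only tests on $\eta$. We handle all questions of a stage in parallel. The numbers of stages multiply, as do the numbers of processors, so they remain polylogarithmic and polynomial respectively. By induction, we can compute $\hat\eta$.

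Finally, run the procedure for $X_q$ at $(\hat\eta,\theta(\hat\eta))$, answering its tests in the same way. It accepts. Each outcome involving the last coordinate gives an explicit integer bound on $\theta(\hat\eta)$. The least upper bound obtained equals $\theta(\hat\eta)$, since otherwise $(\hat\eta,\theta(\hat\eta)+1)$ would give the same outcomes and be accepted. $\square$

### 5.4. The algorithm

**Algorithm: PAR-INT-TSS**

Input: $G$, the families $E_i$, and $u\in\mathbb Z^V$.

Output: The greatest solution $z^*\le u$, or the answer that there is no solution.

1. If some $E_i$ is empty, STOP (no solution). Otherwise compute all $\gamma_i(l,j)$.
2. Choose disjoint forks greedily to obtain $R$ and $S$.
3. In parallel, for each choice of one member in every row of $R$, compute $\hat\xi$ and $z(\hat\xi)$. Keep $z(\hat\xi)$ if it is a solution.
4. If no vector was kept, STOP (no solution). Otherwise return the componentwise maximum of those kept.

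**Theorem 5.5.** *Algorithm PAR-INT-TSS is correct. For every fixed bound on $\nu$, it runs in NC on rational inputs.*

**Proof.** Every vector kept is a solution bounded by $u$. If $z^*$ exists, it is the greatest such solution for one of the choices in step 3, and Proposition 5.2 shows that it is found. Rounding rational numbers is in NC. Step 2 makes at most $\nu+1$ parallel searches. Step 3 has polynomially many choices, each handled by Lemmas 5.3 and 5.4. $\square$

The exponents in Theorem 5.5 grow with $\nu$. The following version has a uniform number of rounds, and complements Theorem 4.3.

**Theorem 5.6.** *For every pattern, an arithmetic algorithm decides the solvability of (1.1) in $\mathcal O(\log^2s)$ rounds of width $2^{\mathcal O((\nu+1)\log^2s)}$.*

**Proof.** Run PAR-INT-TSS with $u=0$, but find $\hat\xi$ by following all branches of the procedure in Lemma 5.3 at once. At each stage, apply Lemma 2.2 to all tests asked so far on a branch. In $\mathcal O(\log s)$ rounds, this finds its $s^{\mathcal O(q)}$ possible continuations. There are $s^{\mathcal O(q\log s)}$ complete branches.

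Each branch is a system of difference inequalities, and $X$ is the union of the integer solution sets of the accepting branches. For each of these, compute the greatest solution with $\xi_0=0$. It exists by (X3), and a shortest path computation finds it in $\mathcal O(\log s)$ rounds. The maximum of these vectors is $\hat\xi$, and is found by making all pairwise comparisons. The bound follows from $q\le4\nu+1$ and the bound $s^{2\nu}$ on the choices in step 3. $\square$

## 6. Hereditary classes and integer max-linear programs

### 6.1. The classification

Theorems 3.2, 3.3, 4.2 and 5.5 together give the following.

**Theorem 6.1.** *Let $\mathcal C$ be a hereditary class of patterns, and consider the systems (1.1) with pattern in $\mathcal C$.*

*(a) If $\mu$ is bounded on $\mathcal C$, every integer solution set is a union of polynomially many integer solution sets of OneFP systems. Otherwise, for every $m$, some system with $m$ equations and at most $4m$ variables needs at least $2^m$ of them.*

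*(b) If $\nu$ is bounded on $\mathcal C$, integer solvability for rational entries is in NC. Otherwise it is P-complete already for entries in $[-5,5]$.*

For example, allowing two pairs in every equation makes $\nu$ unbounded. On the other hand, adding boundedly many arbitrary rows and columns to a OneFP system keeps $\nu$ bounded, however many pairs this creates.

### 6.2. Integer max-linear programs

The *integer max-linear program* of [5] minimises or maximises $f(x)=\max_j(f_j+x_j)$ subject to $Ax\oplus c=Bx\oplus d$ and $x\in\mathbb Z^n$.

**Corollary 6.2.** *For finite rational data, both versions of the program can be solved in NC if $\nu$ is bounded for the pattern of $A'=(A|c)$ and $B'=(B|d)$. In particular, this holds for arbitrary $c,d,f$ when $(A,B)$ has at most one pair in each row.*

**Proof.** Let $G=A'\oplus B'$. Let $E_i$ consist of the sets $\{j,l\}$, possibly with $j=l$, such that $a'_{ij}=g_{ij}$, $b'_{il}=g_{il}$ and $\operatorname{fr}(g_{ij})=\operatorname{fr}(g_{il})$. Then $z$ is a solution in the sense of Section 5 exactly when $x_j=z_j-z_{n+1}$ defines a feasible point. Disjoint forks of this problem give disjoint forks of $(A',B')$, so Theorem 5.5 applies. It applies in the same way to $Ax=Bx$. We first use it to decide feasibility.

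Consider maximisation. If $Ax=Bx$ has an integer solution, then its large shifts are feasible and $f$ is unbounded. Otherwise, at every solution the last column is active in some row, so $z_j-z_{n+1}\le2K$. The greatest solution bounded by $(2K,\dots,2K,0)$ gives the greatest feasible point, which is optimal.

Consider minimisation. If $c=d$, all sufficiently small vectors are feasible and $f$ is unbounded. Otherwise, a row with $c_i\ne d_i$ must have an active column among the first $n$. So every solution has $z_{n+1}\le\max_{l\le n}z_l+2K$. For each $j\le n$, compute the greatest solution $z^j\le u$, where

$$u_l=\lfloor f_j-f_l\rfloor\quad(l\le n),\qquad u_{n+1}=\max_{l\le n}u_l+2K.$$

The corresponding feasible point has value at most $f_j-z^j_{n+1}$. If $x$ is feasible and $f(x)=f_j+x_j$, then shifting $(x,0)$ by $-x_j$ gives a solution bounded by $u$. Hence $f_j-z^j_{n+1}\le f(x)$, and the best of the $n$ computed points is optimal.

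Finally, if $(A,B)$ has at most one pair per row, every fork of $(A',B')$ uses the column $c$ or the column $d$. Thus $\nu\le2$. $\square$
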